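# Minkowski Distance Based Best-Worst Method: Optimal Weights and Sharp Thresholds for Their Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-worst method (BWM) weights $n$ decision criteria by fitting weight ratios to $2n-3$ pairwise comparisons. Ratandhara and Kumar found all optimal weight sets for the taxicab distance, showed that there may be infinitely many, and left the Euclidean distance as an open direction. This article sharpens their theorem and extends it to every $\ell_p$ distance with $1\le p<\infty$. The number of optimal weight sets is shown to be finite whenever $p>1$, and two exact thresholds are determined for comparisons in $[1,S]$. The optimal best-to-worst ratio is unique for all inputs if and only if $p\ge(2S+1)/(S+2)$, and the optimal weight set is unique for all inputs if and only if $p\ge S$. For $S=9$, the thresholds are $19/11$ and $9$. From the first threshold on, all optimal weight sets come from the only root of one scalar equation, their number is an explicit power of two, and the consistency index is the largest of $n-1$ one-dimensional minima. This range contains the Euclidean BWM on every scale.

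## 1 Introduction

Most decisions depend on several criteria of unequal importance. Multi-Criteria Decision-Making (MCDM) therefore needs procedures that turn a person's judgments into weights. The Analytic Hierarchy Process [13] asks for a comparison of every pair of criteria. The Best-Worst Method (BWM) of Rezaei [12] asks only for comparisons with the most and the least important criterion.

These judgments are rarely consistent, so one looks for weights whose ratios are closest to them. The original model minimizes the largest deviation. The taxicab model of Amiri and Emamat [1] minimizes the sum of the deviations, and Kocak et al. [5] proposed the Euclidean distance. The resulting problems are nonconvex in the weights, and one run of a numerical solver does not reveal whether other optimal solutions exist.

Ratandhara and Kumar [11] solved the taxicab model. They reduced it to a function $f$ of the ratio between the best and the worst weight. Their main theorem states that $f$ attains its minimum on an explicit finite set, and that any further minimizers fill intervals between consecutive points of this set. They named the Euclidean model, and the uniqueness of its solutions, as a problem for future work.

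In this article, the distance is the $\ell_p$ distance for an arbitrary $p\in[1,\infty)$, and the comparisons are real numbers in $[1,S]$. The contributions are the following.

- We describe all optimal weight sets for every $p$. For $p=1$, we remove up to $n-2$ of the candidates in [11] and show that at most one interval of optimal ratios occurs. For $p>1$, we prove that there are finitely many optimal weight sets (Theorem 1).
- We prove that $(2S+1)/(S+2)$ is the exact threshold for uniqueness of the optimal ratio (Theorems 2 and 3). On Saaty's scale, the threshold $19/11$ cannot be lowered even for integer comparisons.
- We prove that $S$ is the exact threshold for uniqueness of the optimal weight set (Theorem 4).
- We solve the Euclidean model on every scale (Corollary 1).
- From the first threshold on, we obtain the consistency index without integer programming (Theorem 5).

Section 2 reviews related work, and Section 3 sets up the model. Section 4 contains the results and examples, and Section 5 concludes. The proofs are collected in the Appendix.

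## 2 Literature Review

Table 1 lists the closest work on the BWM. We know of no earlier analytical solution of the $\ell_p$ model for any $1<p<\infty$.

**Table 1.** Distance based models of the BWM

| Model | Earlier work |
|---|---|
| Maximum deviation | Introduced in [12] and solved analytically by Wu et al. [16] |
| Multiplicative | Introduced by Brunelli and Rezaei [2] and solved analytically in [10] |
| Logarithmic least squares | Has a unique solution, given by a linear system; see Tu et al. [14] |
| Taxicab | Introduced in [1] and solved in [11], where the consistency index is computed by a mixed-integer program |
| Euclidean | Introduced in [5]; an analytical treatment is asked for in [11] |

A related question concerns least squares approximation of complete reciprocal matrices. Fülöp [3] used a logarithmic change of variables to prove uniqueness when all entries lie in $[1/a_0,a_0]$, where $a_0\approx3.33$. Fülöp, Koczkodaj and Szarek [4] place the exact threshold for a single local minimum between $a_0$ and about $3.6$. We also obtain convexity by changing the variable, but the variable is different, and we use it after eliminating all unknowns except one.

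That elimination is taken from [11]. For $p=2$, each eliminated subproblem has a quadratic objective and a single quadratic constraint, a class known to possess hidden convexity (Moré [8]). Our argument does not use that theory. The proof of Lemma 1 uses the monotone form of an inequality of Lazarević [6], which Leach and Sholander [7] stated in terms of means. We include its short verification.

## 3 Basic Concepts and the Minkowski Best-Worst Method

### 3.1 Preliminaries

**Notations.** There are $n\ge3$ criteria. The best is $B$, the worst is $W$, and $D$ is the set of the other $m=n-2$ criteria. We fix $S>1$ and $p\in[1,\infty)$, and write
$$q=p-1,\qquad p_S=\frac{2S+1}{S+2}.$$
Note that $1<p_S<\min\{2,S\}$.

**Definition 1.** A *Pairwise Comparison System (PCS) on $[1,S]$* consists of a best-to-other vector $A_B=(a_{Bj})$ and an other-to-worst vector $A_W=(a_{jW})$ with entries in $[1,S]$ and $a_{BB}=a_{WW}=1$. We abbreviate
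$$a_i=a_{Bi},\qquad b_i=a_{iW},\qquad c=a_{BW},\qquad P=\{c\}\cup\{a_ib_i:i\in D\}.$$

Saaty's scale is $\{1,2,\dots,9\}$.

One external result is needed, and only for the finiteness statement in Theorem 1.

**Theorem A** (Wilkie [15]). *Every subset of $\mathbb R$ that is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.*

### 3.2 Minkowski BWM

An *optimal weight set* is a solution of
$$
\begin{aligned}
&\min\ \mathrm{TD}_p=\sum_{i\in D}\left(\left|\frac{w_B}{w_i}-a_i\right|^p+\left|\frac{w_i}{w_W}-b_i\right|^p\right)+\left|\frac{w_B}{w_W}-c\right|^p\\
&\text{subject to }\ w_1+\dots+w_n=1,\quad w_j>0\ \text{ for all } j.
\end{aligned}\tag{1}
$$
The optimal distance is $\epsilon^*=(\min\mathrm{TD}_p)^{1/p}$. The value $w_B/w_W$ of an optimal weight set is called an *optimal ratio*. The cases $p=1$ and $p=2$ are the taxicab BWM and the Euclidean BWM.

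## 4 Analytical Framework

### 4.1 Calculation of optimal weights

Put $x=w_B/w_W$, $u_i=w_B/w_i$ and $v_i=w_i/w_W$. This identifies the weight sets with the positive solutions of $u_iv_i=x$, $i\in D$. The inverse map is
$$
w_B=\frac xZ,\qquad w_i=\frac{v_i}Z,\qquad w_W=\frac1Z,\qquad Z=1+x+\sum_{i\in D}v_i.\tag{2}
$$
For $x>0$, define
$$
g_{a,b}(x)=\min_{u,v>0,\ uv=x}\big(|u-a|^p+|v-b|^p\big),\qquad f(x)=|x-c|^p+\sum_{i\in D}g_{a_i,b_i}(x).\tag{3}
$$
A minimizing pair $(u,v)$ is an *optimal modification of $(a,b)$ at $x$*. Such pairs exist and stay in a compact subset of $(0,\infty)^2$ when $(p,a,b,x)$ varies over a compact set. Hence $g_{a,b}(x)$ is jointly continuous in these four variables.

A weight set is optimal exactly when $x$ minimizes $f$ and each $(u_i,v_i)$ is an optimal modification at $x$. Exchanging $a$ and $b$ exchanges $u$ and $v$, so it suffices to study $a\le b$. The taxicab case is the formula of [11], stated here for real data.

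**Proposition 1.** *Let $p=1$ and $1\le a\le b$. Put $v=\max\{b,\sqrt x\}$ and $u=x/v$. Then $(u,v)$ is the only optimal modification, unless $a=b>\sqrt x$. In that case there are exactly two, $(u,v)$ and $(v,u)$. Moreover,*
$$
g_{a,b}(x)=\begin{cases}|x-ab|/b,&x\le b^2,\\ 2\sqrt x-a-b,&x\ge b^2.\end{cases}
$$

For $p>1$, the analysis rests on the next lemma, which is also the source of the constant $p_S$.

**Lemma 1.** *Let $q>0$ and $\phi(t)=\log(1+t)+q\log(q-t)$. Let $-1<\sigma<0<\tau<q$ and $H=1/\sigma+1/\tau$.*

1. *If $\phi(\sigma)\ge\phi(\tau)$ and $H>0$, then $q<1$, $qH<1$ and*
$$1+\frac2H>\frac{1+2q}{1-q}\sqrt{(1+\sigma)(1+\tau)}.\tag{4}$$
2. *If $\sigma,\tau\to0$ with $\phi(\sigma)=\phi(\tau)$, then $H\to 2(1-q)/(3q)$.*

For $p>1$ and $t>0$, write $\psi_a(t)=t\operatorname{sgn}(t-a)|t-a|^q$.

**Proposition 2.** *Let $p>1$, $1\le a\le b$ and $x>0$. The system*
$$uv=x,\qquad\psi_a(u)=\psi_b(v),\qquad v\ge b/p\tag{5}$$
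*has exactly one positive solution $(u,v)$. It is the only optimal modification, unless $a=b>p\sqrt x$. In that case there are exactly two, $(u,v)$ and $(v,u)$. The function $\mu_{a,b}(x)=\psi_a(u)$ is continuous, has the sign of $x-ab$, and satisfies*
$$x\,g_{a,b}'(x)=p\,\mu_{a,b}(x).$$

We set $\mu_{b,a}=\mu_{a,b}$ and
$$\kappa(x)=\#\{i\in D:a_i=b_i>p\sqrt x\}.$$

**Theorem 1.** *The set $X^*$ of optimal ratios is a nonempty subset of $[\min P,\max P]$. For each $x\in X^*$, exactly $2^{\kappa(x)}$ optimal weight sets have ratio $x$. They are given by (2) and Proposition 1 or 2. Furthermore:*

1. *If $p=1$, then $X^*$ consists of the points of $P$ that minimize $f$ over $P$, together with at most one interval $(\pi,\pi')$ between consecutive points of $P$. Such an interval lies in $X^*$ if and only if $\pi,\pi'\in X^*$ and*
$$\pi'\le M:=\min_{i\in D}\max\{a_i^2,b_i^2\}.$$
2. *If $p>1$, then $X^*$ is finite, and each of its elements solves*
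$$\psi_c(x)+\sum_{i\in D}\mu_{a_i,b_i}(x)=0.\tag{6}$$

The candidate set in [11] consists of $P$ and those squares $\max\{a_i^2,b_i^2\}$ that do not exceed $\max P$. Part 1 shows that the squares are never needed. Part 2 shows that the infinite solution sets found there occur for no other finite exponent.

### 4.2 Thresholds for uniqueness

Theorem 1 allows two kinds of non-uniqueness: several optimal ratios, or $\kappa(x)>0$ at an optimal ratio. The next two theorems, our main result, determine when the first kind is excluded.

**Theorem 2.** *Let $p\ge p_S$. For every $n$ and every PCS on $[1,S]$, the restriction of $f$ to $[1,\infty)$ is a strictly convex function of*
$$z=(\sqrt x-1)^p.$$
*Equation (6) has exactly one positive root $x^*$, and its left side has the sign of $x-x^*$. This root is the only optimal ratio, and there are exactly $2^{\kappa(x^*)}$ optimal weight sets.*

In particular, bisection on $[\min P,\max P]$ converges to $x^*$.

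**Theorem 3.** *The threshold $p_S$ is sharp.*

1. *If $1\le p<p_S$, then for every sufficiently large $n$ some PCS on $[1,S]$ with $a_{BW}=S$ has at least two optimal ratios.*
2. *There are exponents $p<p_S$ arbitrarily close to $p_S$ for which some PCS with all entries in $\{1,S\}$ and $a_{BW}=S$ has at least two optimal ratios.*

Excluding both kinds of non-uniqueness requires a larger exponent.

**Theorem 4.** *Every PCS on $[1,S]$ has a unique optimal weight set if and only if $p\ge S$. For each $p<S$, uniqueness fails for a PCS with entries in $\{1,S\}$.*

**Table 2.** Solutions for comparisons in $[1,9]$

| Exponent | Optimal ratios | Optimal weight sets |
|---|---|---|
| $p=1$ | points of $P$ and at most one interval | possibly infinitely many |
| $1<p<19/11$ | finitely many, possibly several | finitely many |
| $19/11\le p<9$ | exactly one | $2^{\kappa(x^*)}$, possibly several |
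| $p\ge9$ | exactly one | exactly one |

*Remark.* Theorems 1–4 and their proofs remain valid if the term $|x-c|^p$ carries a fixed positive coefficient, with the same coefficient on $\psi_c$ in (6). This covers the convention of counting $a_{BW}$ once in each comparison vector.

### 4.3 Euclidean BWM

Since $p_S<2$ for all $S$, Theorem 2 applies to the Euclidean model on every scale.

**Corollary 1.** *Let $p=2$. For any PCS, the optimal ratio $x^*$ is the unique positive root of*
$$x-c+\sum_{i\in D}\lambda_{a_i,b_i}(x)=0.$$
*Here $\lambda_{a,a}(x)=\max\{-1,\,1-a/\sqrt x\}$. For $a<b$, $\lambda_{a,b}(x)=\lambda_{b,a}(x)=v(v-b)/x$, where $v$ is the unique root in $[b/2,\infty)$ of*
$$v^4-bv^3+axv-x^2=0.$$
*The optimal weight set is unique if and only if no $i\in D$ has $a_i=b_i>2\sqrt{x^*}$. Each such $i$ independently allows the two values*
$$\frac{w_i}{w_W}=\frac{a_i\pm\sqrt{a_i^2-4x^*}}2 .$$

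### 4.4 Consistency index

Let $c>1$. Following [12, 11], the consistency index $\mathrm{CI}_{p,c}(n)$ is the supremum of $\epsilon^*$ over all PCSs on $[1,c]$ with $n$ criteria and $a_{BW}=c$. The consistency ratio is $\epsilon^*/\mathrm{CI}_{p,c}(n)$. For $0\le k\le m$, put
$$F_k(x)=|x-c|^p+k\,g_{1,1}(x)+(m-k)\,g_{c,c}(x).$$

**Theorem 5.** *If $p\ge(2c+1)/(c+2)$, then*
$$\mathrm{CI}_{p,c}(n)^p=\max_{0\le k\le n-2}\ \min_{1\le x\le c^2}F_k(x).\tag{7}$$
*The value is unchanged if the comparisons are restricted to any subset of $[1,c]$ containing $1$ and $c$.*

Each inner minimum in (7) is a convex problem in $z$. For $p=2$, its minimizer is the root of
$$x-c+k\left(1-1/\sqrt x\right)=(m-k)\min\left\{1,\ c/\sqrt x-1\right\}.$$

### 4.5 Numerical examples

**Example 1.** Let $p=2$, $A_B=(1,7,9)$ and $A_W=(9,7,1)^T$. Since $\lambda_{7,7}(10)=-1$, Corollary 1 gives $x^*=10$. As $7>2\sqrt{10}$, there are exactly two optimal weight sets, $(10,5,1)/16$ and $(10,2,1)/13$, with $\epsilon^*=\sqrt{30}$. Also, $\min F_0=F_0(10)=62$ and $\min F_1\le F_1(9)=8$. Hence $\mathrm{CI}_{2,9}(3)=\sqrt{62}$.

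**Example 2.** Let $A_B=(1,2,4,9)$ and $A_W=(9,2,4,1)^T$. For $p=1$, the values of $f$ on $P=\{4,9,16\}$ are $8$, $15/4$ and $11$. The optimal weight sets are $(9,3,4,1)/17$ and $(36,12,9,4)/61$. For every $p\ge19/11$, we have $\mu_{2,2}(9)=3=-\mu_{4,4}(9)$. So $x^*=9$, and $(9,3,3,1)/16$ is the only optimal weight set.

**Example 3.** Let $p=3/2<19/11$ and $c=9$. Take $100$ pairs $(a_i,b_i)=(1,1)$ and $149$ pairs $(9,9)$. For $x\le36$, system (5) for the pair $(9,9)$ gives $\mu_{9,9}(x)=-x/\sqrt s$, where $s=u+v$ solves $s^2-9s=x$. Therefore
$$\tfrac23f'(10)=1+\frac{100\sqrt{\sqrt{10}-1}-149}{\sqrt{10}}\approx0.38,\qquad \tfrac23f'(36)=\sqrt{27}+\frac{100\sqrt5}6-\frac{149}{\sqrt{12}}\approx-0.55 .$$
Thus $f$ has local minima in both $(1,10)$ and $(36,81)$.

**Example 4.** Formula (7) fails for $p=1$. Let $c=9$ and $n=19$. Then $F_k(9)=136-4k$ and $F_k(81)=72+16k$, so the right side of (7) is at most $120$. Now take three pairs $(1,1)$, one pair $(8,8)$ and thirteen pairs $(9,9)$. The values of $f$ on $P=\{1,9,64,81\}$ are approximately $131.43$, $122.88$, $121.56$ and $122$. By Theorem 1, $\epsilon^*>120$.

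## 5 Conclusions and Future Directions

The description of all optimal weight sets of the taxicab BWM extends to every $\ell_p$ distance with finite $p$. Infinite solution sets disappear as soon as $p>1$. Multiple optimal ratios disappear at $p=(2S+1)/(S+2)$, and all multiplicity disappears at $p=S$. The Euclidean BWM always has one optimal ratio, and its only ambiguity comes from criteria with two equal, large comparison values.

Two questions remain open. For $1<p<p_S$, we give no explicit bound on the number of optimal ratios. Also, the constructions in Theorem 3 use many criteria, and the thresholds for a fixed small $n$ may be lower.

## 6 Appendix

**Proof of Proposition 1.** In an optimal modification, $u-a$ and $v-b$ cannot have strictly opposite signs. Otherwise both deviations could be reduced with $uv$ fixed.

If $x<ab$, it follows that $x/b\le u\le a$, and the cost is $a+b-u-x/u$. This is strictly concave in $u$, so only the endpoints can be optimal. Their costs are $(ab-x)/b$ at $u=x/b$ and $(ab-x)/a$ at $u=a$. The first is smaller unless $a=b$, when they are equal.

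If $x\ge ab$, then $b\le v\le x/a$, and the cost is $v+x/v-a-b$. Since $\sqrt x\le x/a$, its only minimizer is $v=\max\{b,\sqrt x\}$. ∎

**Proof of Lemma 1.** We have
$$\phi'(t)=-\frac{(1+q)t}{(1+t)(q-t)}.$$
Put $\alpha=-\sigma$.

*Part 1.* The hypothesis $H>0$ means $\alpha>\tau$. Since $\phi$ increases on $(-1,0)$, we get $\phi(-\tau)>\phi(-\alpha)\ge\phi(\tau)$. On the other hand,
$$\phi(\tau)-\phi(-\tau)=\int_0^\tau\frac{2(q^2-1)t^2}{(1-t^2)(q^2-t^2)}\,dt.$$
Hence $q<1$.

The function $\Lambda(t)=t^3\cosh t/\sinh^3t$ is strictly decreasing for $t>0$. Indeed, with $s=2t$, its logarithmic derivative has the sign of
$$3\sinh s-s(2+\cosh s)=-\sum_{j\ge2}\frac{(2j-2)s^{2j+1}}{(2j+1)!}<0.$$

Consider two positive numbers with difference $2\delta$, ratio $e^{2t}$, arithmetic mean $A$ and geometric mean $G$. Then $A=G\cosh t$ and $\delta=G\sinh t$, so
$$AG^2=(\delta/t)^3\Lambda(t).$$
Apply this to the pair $(1+\tau,1-\alpha)$, with means $A,G$ and ratio $e^{2h}$, and to the pair $(1+\alpha/q,1-\tau/q)$, with means $A_1,G_1$ and ratio $e^{2h_1}$. Their differences are $2\delta=\alpha+\tau$ and $2\delta/q$. The hypothesis $\phi(-\alpha)\ge\phi(\tau)$ says that $h\le qh_1$, and in particular $h<h_1$. Consequently
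$$A_1G_1^2=\left(\frac{\delta}{qh_1}\right)^3\Lambda(h_1)<\left(\frac\delta h\right)^3\Lambda(h)=AG^2.\tag{8}$$

Let $d=(\alpha-\tau)/2>0$ and $\rho=2/H=\alpha\tau/d$. Then
$$A=1-d,\qquad G^2=1-d(2+\rho),\qquad A_1=1+\frac dq,\qquad G_1^2=1-\frac{d(\rho-2q)}{q^2}.$$
As $AG^2<1<A_1$, inequality (8) gives $G_1<1$. Thus $\rho>2q$, that is, $qH<1$.

Inequality (4) is equivalent to
$$3q-(1-q)\rho<(1+2q)(1-G).\tag{9}$$
Since $G<1$, this is clear if $(1-q)\rho\ge3q$. Suppose that $(1-q)\rho<3q$. Expanding (8) and dividing by $d(1+q)/q^2$ yields
$$3q-(1-q)\rho<d\left[\frac{(1-q)\rho}q+q\rho-2+2q\right].$$
The bracket is less than $1+2q+q\rho$, which is less than $(1+2q)(1+\rho/2)$. Finally,
$$d(1+\rho/2)=(1-G^2)/2<1-G.$$
This proves (9).

*Part 2.* Near $0$,
$$\phi(t)-\phi(0)=-\frac{1+q}{q}\left(\frac{t^2}2+\frac{1-q}{3q}\,t^3+O(t^4)\right).$$
So $\phi(-\alpha)=\phi(\tau)$ implies $\alpha/\tau\to1$. Dividing the resulting equation by $(\alpha+\tau)/2$ gives
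$$\alpha-\tau=\frac{2(1-q)}{3q}(\alpha^2-\alpha\tau+\tau^2)+O(\tau^3).$$
The claim follows from $H=(\alpha-\tau)/(\alpha\tau)$. ∎

**Proof of Proposition 2.** For $t\ne a$,
$$\psi_a'(t)=|t-a|^{q-1}(pt-a).$$
Thus $\psi_a$ decreases strictly from $0$ to $-q^q(a/p)^p$ on $(0,a/p]$. It then increases strictly to infinity, vanishing at $a$.

*Step 1: optimal modifications satisfy (5), up to an exchange when $a=b$.* Let $(u,v)$ be optimal. If $a<b$, the function $|t-a|^p-|t-b|^p$ is strictly increasing, so comparison with $(v,u)$ shows that $u\le v$. If $a=b$, exchange $u$ and $v$ if necessary, so that $u\le v$.

Differentiating the cost of $(ue^t,ve^{-t})$ at $t=0$ gives $\psi_a(u)=\psi_b(v)$. Suppose that $v<b/p$. Then the common value is negative, so $u<a$. The second-order condition is
$$u\psi_a'(u)+v\psi_b'(v)\ge0.$$
As $\psi_b'(v)<0$, it forces $u>a/p$. Hence $a-u<qa/p\le qb/p<b-v$. Together with $u\le v$, this gives $u(a-u)^q<v(b-v)^q$, a contradiction.

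*Step 2: system (5) has exactly one solution.* Since $\min\psi_b\le\min\psi_a$, each $u>0$ determines a unique $v=V(u)\ge b/p$ with $\psi_b(v)=\psi_a(u)$. The function $V$ is continuous, and $V(u)-b$ has the sign of $u-a$. The product $x=uV(u)$ tends to $0$ as $u\to0$ and to infinity as $u\to\infty$. We show that it is strictly increasing.

For $u\notin\{a/p,a\}$, the function $V$ is analytic. Put
$$\mu=\psi_a(u),\qquad\sigma=\frac{pu}a-1,\qquad\tau=\frac{pv}b-1,\qquad H=\frac1\sigma+\frac1\tau .$$
Then
$$\frac{d\log u}{d\log|\mu|}=\frac{u-a}{pu-a}=\frac{1-q/\sigma}p,$$
and similarly for $v$. Adding the two identities gives
$$\frac{d\log x}{d\log|\mu|}=\frac{2-qH}p.\tag{10}$$
There are three ranges.

- **(I)** $u>a$. Here $\sigma,\tau>q$, so $0<qH<2$, and $|\mu|$ increases with $u$.
- **(II)** $a/p<u<a$. Here $0<\sigma,\tau<q$, so $qH>2$, and $|\mu|$ decreases with $u$.
- **(III)** $u<a/p$. Here $-1<\sigma<0<\tau<q$, and $|\mu|$ increases with $u$. Since $|\mu|=(a/p)^pe^{\phi(\sigma)}=(b/p)^pe^{\phi(\tau)}$, we have $\phi(\sigma)\ge\phi(\tau)$. By Lemma 1, $qH<1$ (trivially so if $H\le0$).

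In all three ranges, $dx/du>0$. So (5) has a unique solution, it depends continuously on $x$, and $\mu$ has the sign of $x-ab$.

If $a=b$, then $V(u)=u$ exactly when $u\ge a/p$, that is, when $x\ge a^2/p^2$. With Step 1, this gives the stated list of optimal modifications.

*Step 3: regularity.* Apart from the two exceptional points,
$$g_{a,b}'=p\mu\,(u'/u+v'/v)=p\mu/x.$$
Both $g_{a,b}$ and $p\mu/x$ are continuous, so the identity holds everywhere.

We record two further facts. If $a<b$, then $V$ is also analytic at $u=a/p$, where $V'=0$ and $dx/du=V>0$. Hence $g_{a,b}$ is analytic on $(0,ab)$ and on $(ab,\infty)$. If $a=b$, then $g_{a,a}$ is analytic on $(0,a^2/p^2)$ and equals $2|\sqrt x-a|^p$ for $x\ge a^2/p^2$. ∎

**Proof of Theorem 1.** By Propositions 1 and 2, each summand of $f$ vanishes at one point of $P$, which we call its *zero*. It decreases strictly before its zero and increases strictly after it. So $X^*$ is nonempty and lies in $[\min P,\max P]$. For fixed $x$, the optimal modifications are chosen independently, and different choices give different weights in (2). This proves the count $2^{\kappa(x)}$.

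*Part 1.* For $a\le b$, the function $g_{a,b}$ is affine on $(0,ab]$. It is concave on $[ab,\infty)$, because its derivative to the right of $ab$ is $1/\max\{b,\sqrt x\}$. Therefore $f$ is concave between consecutive points $\pi<\pi'$ of $P$. An interior point can be a minimizer only if $f$ is constant on $[\pi,\pi']$.

If $\pi'>M$, one summand is strictly concave on $(\max\{\pi,M\},\pi')$, so $f$ is not constant. On $(0,M]$,
$$f(x)=|x-c|+\sum_{i\in D}\frac{|x-a_ib_i|}{\max\{a_i,b_i\}}.$$
So if $\pi'\le M$, then $f$ is affine on $[\pi,\pi']$. The slope of $f$ increases strictly at each point of $P\cap(0,M)$, so at most one of these intervals has slope zero.

*Part 2.* The left side of (6) equals $xf'(x)/p$, so it vanishes on $X^*$. For $p\ge2$, finiteness follows from Theorem 2, whose proof does not use it. Let $1<p<2$. The set $X^*$ is definable in the sense of Theorem A, so it suffices to show that it contains no open interval $I$.

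Suppose it does. Shrink $I$ so that it avoids $P$ and all the points $a_i^2/p^2$. Let $\pi$ be the largest point of $P$ to the left of $I$, and let $J=(\pi,\sup I)$. On $I$, write $f=f_0+f_1$, where $f_0$ collects the summands whose zero is $\pi$.

Every summand of $f_1$ extends from $I$ to a function analytic on $J$ and at $\pi$. By Step 3 above, the extension is the summand itself, except when $a_i=b_i$ and $I\subset(a_i^2/p^2,a_i^2)$. In that case it is $2(a_i-\sqrt x)^p$. Denote the extended sum by $\tilde f_1$.

The function $f_0$ is analytic on $J$, so $f_0+\tilde f_1$ is constant on $J$. Since $f_0'(\pi)=0$, we get $\tilde f_1'(\pi)=0$. Hence
$$f_0'(x)=-\tilde f_1'(x)=O(x-\pi)\qquad\text{as }x\downarrow\pi.$$

However, just to the right of $\pi$, each summand of $f_0$ has derivative at least a positive multiple of $(x-\pi)^q$. This is clear for $|x-c|^p$. For $g_{a,b}$ with $ab=\pi$, one of $u/a$ and $v/b$ is at least $\sqrt{x/\pi}$, so $\mu_{a,b}(x)\ge(\sqrt{x/\pi}-1)^q$. As $q<1$, this is a contradiction. ∎

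**Proof of Theorem 2.** For $p<2$, put
$$S_p=\frac{1+2q}{1-q}.$$
For such $p$, the hypothesis $p\ge p_S$ is equivalent to $S\le S_p$.

Let $x>1$ and $y=\sqrt x$, and write $\mathcal Eh=xh'/h$ for a function $h$. The reference function
$$\mu_0(x)=\mu_{1,1}(x)=y(y-1)^q$$
is positive and satisfies
$$\mathcal E\mu_0=\frac12+\frac{qy}{2(y-1)}=\frac p{2-qH_0}>0,\qquad H_0=\frac2{py-1}.$$
By (10), $\mathcal E\mu_{a,b}=p/(2-qH)$. Wherever $h$ is nonzero and differentiable,
$$\left(\frac h{\mu_0}\right)'=\frac{h}{x\mu_0}\,(\mathcal Eh-\mathcal E\mu_0).\tag{11}$$

*Step 1: $\mu_{a,b}/\mu_0$ is nondecreasing on $(1,\infty)$ for $1\le a\le b\le S$.* By continuity, it suffices to check the sign of (11) in the three ranges.

In range (I), $\mu_{a,b}>0$. Since $a,b\ge1$ and $(pu-1)(pv-1)\le(py-1)^2$,
$$H\ge\frac1{pu-1}+\frac1{pv-1}\ge\frac2{py-1}=H_0.$$
As $qH<2$, we obtain $\mathcal E\mu_{a,b}\ge\mathcal E\mu_0$.

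In range (II), both $\mu_{a,b}$ and $\mathcal E\mu_{a,b}$ are negative, so (11) is positive.

In range (III), $\mu_{a,b}<0$, and we claim that $H<H_0$. This is clear if $H\le0$. Otherwise, Lemma 1 gives $p<2$ and
$$1+\frac2H>S_p\sqrt{(1+\sigma)(1+\tau)}=\frac{S_p\,py}{\sqrt{ab}}\ge py,$$
which is the claim. Hence $\mathcal E\mu_{a,b}<\mathcal E\mu_0$, and (11) is positive.

*Step 2: $\psi_c/\mu_0$ is strictly increasing on $(1,\infty)$.* We have
$$\mathcal E\psi_c=1+\frac{qx}{x-c}=\frac{px-c}{x-c}.$$
For $x>c$, we have $\psi_c>0$ and
$$\mathcal E\psi_c\ge1+\frac{qy^2}{y^2-1}>1+\frac{qy}{2(y-1)}>\mathcal E\mu_0.$$

For $1<x<c$, we have $\psi_c<0$, so we need $\mathcal E\psi_c<\mathcal E\mu_0$. If $px\ge c$, then $\mathcal E\psi_c\le0$ and we are done. If $px<c$, then $(1-q)y\le1$. This is trivial for $q\ge1$, while for $q<1$ it follows from
$$y^2<\frac{S_p}p=\frac{1+2q}{1-q^2}<\frac1{(1-q)^2}.$$
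The inequality $(1-q)y\le1$ says that $\mathcal E\mu_0\ge1$, whereas $\mathcal E\psi_c<1$.

*Step 3: conclusion.* Since $dz/dx=p\mu_0/(2x)$,
$$\frac{df}{dz}=\frac2{\mu_0}\Big(\psi_c+\sum_{i\in D}\mu_{a_i,b_i}\Big).$$
By Steps 1 and 2, this is strictly increasing. So $f$ is strictly convex in $z$, and each of its summands is convex in $z$.

Also, $f'<0$ on $(0,1)$, and $f'>0$ for large $x$. If all comparisons equal $1$, then $f'$ has the sign of $x-1$. Otherwise $f'(1)<0$, and $f'$ has exactly one zero in $(1,\infty)$, where it changes sign. The number of optimal weight sets is given by Theorem 1. ∎

The proof of Theorem 3 uses a continuity argument.

**Lemma 2.** *Let $T=[t_0,t_1]$, let $K$ be a compact interval, and let $\Phi:T\times K\to\mathbb R$ and $\xi:T\to K$ be continuous. Assume that:*

- *$\xi(t)$ does not minimize $\Phi(t,\cdot)$ for any $t\in T$;*
- *all minimizers of $\Phi(t_0,\cdot)$ are smaller than $\xi(t_0)$;*
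- *all minimizers of $\Phi(t_1,\cdot)$ are larger than $\xi(t_1)$.*

*Then for every continuous $\Psi$ sufficiently close to $\Phi$ in the uniform norm, some $\Psi(t,\cdot)$ has at least two minimizers.*

**Proof.** Each assumption says that a gap between minimum values is positive. For the first one, the gap is uniform in $t$ by compactness. So all three assumptions hold for $\Psi$.

Consider the set of $t$ for which $\Psi(t,\cdot)$ has a minimizer $\le\xi(t)$, and the set for which it has a minimizer $\ge\xi(t)$. These sets are closed and nonempty, and they cover $T$. So they have a common point. At that point there is a minimizer strictly on each side of $\xi(t)$. ∎

**Proof of Theorem 3.** Let $K=[1,S^2]$, which contains every optimal ratio. Put $L=g_{1,1}$, $U=g_{S,S}$ and $r=U'/L'$. On $(1,S^2)$, we have $L'>0$ and $r<0$. Define $\xi_p=S^2/p^2$ for $1<p\le p_S$, and $\xi_1=S$. These are interior points of $K$.

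We first show that, for $p<p_S$, the function $r$ is strictly decreasing on an interval with right endpoint $\xi_p$. For $p=1$, this follows from $r=-\sqrt x/S$.

For $1<p<p_S$, we have $S>S_p$. As $x\uparrow\xi_p$, the pair $(S,S)$ is in range (III), with $\phi(\sigma)=\phi(\tau)$ and $\sigma,\tau\to0$. By Lemma 1,
$$H\to\frac{2(1-q)}{3q}=\frac2{S_p-1}>\frac2{S-1}=\lim H_0.$$
Thus $H_0<H<1/q$ just to the left of $\xi_p$. There $\mathcal E\mu_{S,S}>\mathcal E\mu_0$, and (11) gives $r'<0$.

It follows that:

> $(\ast)$ For $p<p_S$, the point $\xi_p$ does not minimize any nonzero combination $\beta L+\gamma U$ with $\beta,\gamma\ge0$.

Indeed, the derivative of this combination is $L'(\beta+\gamma r)$. If it vanishes at $\xi_p$, then $\gamma>0$, and it is positive just to the left of $\xi_p$.

*Part 1.* Let $\Phi(t,\cdot)=(1-t)L+tU$ for $t\in[0,1]$. The only minimizer is $1$ for $t=0$ and $S^2$ for $t=1$. By $(\ast)$, Lemma 2 applies with the constant function $\xi_p$.

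Number the elements of $D$ from $1$ to $m$, and consider the PCS
$$c=S,\qquad a_i=b_i=1+(S-1)\min\{1,\max\{0,\,mt-i+1\}\}.$$
It depends continuously on $t$. It has $\lfloor mt\rfloor$ pairs $(S,S)$, at most one intermediate pair, and otherwise pairs $(1,1)$. Hence $f/m=\Phi+O(1/m)$ uniformly on $[0,1]\times K$. For every large $m$, Lemma 2 gives a value of $t$ with two optimal ratios.

*Part 2.* Now we vary $p$. For $1<p\le p_S$ and $\xi_p\le x<S^2$,
$$-r(x)=\left(\frac{S-\sqrt x}{\sqrt x-1}\right)^q\le-r(\xi_p)=\left(\frac{qS}{S-p}\right)^q=:\nu(p).$$
At $p=p_S$, we have $q/(S-p)=1/(S+1)$. Therefore
$$(\log\nu)'(p_S)=1+\frac1{S+1}-\log\Big(1+\frac1S\Big)>0.$$
So every $p_1\in(1,p_S)$ close enough to $p_S$ satisfies $\nu(p_1)<\nu(p_S)$. Choose a rational $\beta$ strictly between these two values, and let $\Phi(p,\cdot)=\beta L+U$. Its derivative in $x$ is $L'(\beta+r)$.

At $p=p_1$, this derivative is positive on $[\xi_p,S^2)$. So all minimizers are smaller than $\xi_p$.

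At $p=p_S$, the function $r$ is nondecreasing by Step 1 of the proof of Theorem 2. The derivative is therefore negative on $(1,\xi_p]$, so $\min_{[1,\xi_p]}\Phi>\min_K\Phi$. By continuity, this inequality also holds at some $p_2\in(p_1,p_S)$. With $(\ast)$, Lemma 2 applies on $T=[p_1,p_2]$.

Take a large integer $N$ such that $\beta N$ is an integer. Consider the PCS with $c=S$, with $\beta N$ pairs $(1,1)$ and with $N$ pairs $(S,S)$. It satisfies
$$f/N=\Phi+|x-S|^p/N.$$
By Lemma 2, it has two optimal ratios for some $p\in[p_1,p_2]$. ∎

**Proof of Theorem 4.** If $p\ge S$, then $p>p_S$, and Theorem 2 gives a unique optimal ratio $x^*\ge1$. Since $a_i\le S\le p\sqrt{x^*}$ for all $i$, we have $\kappa(x^*)=0$.

If $p<S$, take $c=S$, one pair $(S,S)$ and $m-1$ pairs $(1,1)$. Every optimal ratio $x\ge1$ satisfies
$$2(m-1)(\sqrt x-1)^p\le f(x)\le f(1),$$
and $f(1)$ does not depend on $m$. For large $m$, it follows that $p\sqrt x<S$. Thus $\kappa(x)=1$, and there are at least two optimal weight sets. ∎

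**Proof of Corollary 1.** Apply Theorem 2 and divide (6) by $x$, so that $\lambda_{a,b}=\mu_{a,b}/x$. Substituting $u=x/v$ in $u(u-a)=v(v-b)$ gives the quartic, and Proposition 2 gives the uniqueness of its root in $[b/2,\infty)$. For $a=b$, the equation becomes $(u-v)(u+v-a)=0$. By Proposition 2, $u=v=\sqrt x$ if $a\le2\sqrt x$, and $u+v=a$ otherwise. The stated formulas follow. ∎

**Proof of Theorem 5.** Take $S=c$, and write $L=g_{1,1}$ and $U=g_{c,c}$. Each $F_k$ is the function $f$ of a PCS with entries in $\{1,c\}$. This proves the lower bound in (7), also on the restricted scales.

For the upper bound, we use two comparisons, valid for $a,b\in[1,c]$ and $x\in[1,c^2]$:
$$g_{a,b}(x)\le L(x)\ \text{ if }x\ge ab,\qquad g_{a,b}(x)\le U(x)\ \text{ if }x\le ab.\tag{12}$$

For the first, let $s=\sqrt x-1$. As $t$ runs from $0$ to $1$, the product $(a+ts)(b+ts)$ runs from $ab$ to at least $x$. Where it equals $x$, the cost is at most $2s^p=L(x)$.

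For the second, let $(c-s_1,c-s_2)$ be an optimal modification of $(c,c)$ at $x$, so that $s_1,s_2\ge0$. The product of the positive parts of $a-ts_1$ and $b-ts_2$ runs from $ab$ to at most $x$. Where it equals $x$, the cost is at most $s_1^p+s_2^p=U(x)$.

Now take any PCS on $[1,c]$ with $a_{BW}=c$. Order the products $a_ib_i$ as $\pi_1\le\dots\le\pi_m$, and put $\pi_0=1$ and $\pi_{m+1}=c^2$. Let $x_k\in[1,c^2]$ minimize $F_k$, and let $k$ be the least index with $x_k\le\pi_{k+1}$.

If $x_k\ge\pi_k$, then (12) gives $f(x_k)\le F_k(x_k)$.

Otherwise $k\ge1$ and $x_k<\pi_k<x_{k-1}$. Put
$$Q=F_k-L=F_{k-1}-U=|x-c|^p+(k-1)L+(m-k)U.$$
The summand of $f$ belonging to $\pi_k$ vanishes at $\pi_k$, so (12) gives $f(\pi_k)\le Q(\pi_k)$. By the proof of Theorem 2, $Q$ is convex in $z$. Hence
$$f(\pi_k)\le\max\{Q(x_k),Q(x_{k-1})\}\le\max\{F_k(x_k),F_{k-1}(x_{k-1})\}.$$
In both cases, $\min f$ is at most the right side of (7). ∎

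## References

[1] M. Amiri and M. S. M. M. Emamat, A goal programming model for BWM, *Informatica* 31 (2020), 21–34.

[2] M. Brunelli and J. Rezaei, A multiplicative best–worst method for multi-criteria decision making, *Operations Research Letters* 47 (2019), 12–15.

[3] J. Fülöp, A method for approximating pairwise comparison matrices by consistent matrices, *Journal of Global Optimization* 42 (2008), 423–442.

[4] J. Fülöp, W. W. Koczkodaj and S. J. Szarek, A different perspective on a scale for pairwise comparisons, arXiv:1508.01191.

[5] H. Kocak, A. Caglar and G. Z. Oztas, Euclidean best–worst method and its application, *International Journal of Information Technology & Decision Making* 17 (2018), 1587–1605.

[6] I. Lazarević, Neke nejednakosti sa hiperboličkim funkcijama, *Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.* 170 (1966), 41–48.

[7] E. B. Leach and M. C. Sholander, Extended mean values II, *Journal of Mathematical Analysis and Applications* 92 (1983), 207–223.

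[8] J. J. Moré, Generalizations of the trust region problem, *Optimization Methods and Software* 2 (1993), 189–209.

[9] J. Rezaei, Best-worst multi-criteria decision-making method: Some properties and a linear model, *Omega* 64 (2016), 126–130.

[10] H. M. Ratandhara and M. Kumar, An analytical framework for the multiplicative best-worst method, *Journal of Multi-Criteria Decision Analysis* (2024).

[11] H. M. Ratandhara and M. Kumar, Taxicab distance based best-worst method for multi-criteria decision-making: An analytical approach, arXiv:2408.14452.

[12] J. Rezaei, Best-worst multi-criteria decision-making method, *Omega* 53 (2015), 49–57.

[13] T. L. Saaty, *The Analytic Hierarchy Process*, McGraw-Hill, New York, 1980.

[14] J. Tu, Z. Wu and W. Pedrycz, Priority ranking for the best-worst method, *Information Sciences* 635 (2023), 42–55.

[15] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *Journal of the American Mathematical Society* 9 (1996), 1051–1094.

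[16] Q. Wu, X. Liu, L. Zhou, J. Qin and J. Rezaei, An analytical framework for the best–worst method, *Omega* 123 (2024), 102974.
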